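# Matrix Concentration for Random Signed Graphs with the Sharp Leading Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be the adjacency matrix of a random signed graph with independent edges and signs, drawn with arbitrary probabilities. We determine the upper quantiles of $\|A-\bar A\|$ up to a factor $1+\varepsilon$ and an additive constant, at the price of a constant factor in the exponent of the failure probability. The answer is a deterministic variational formula over the models within a given relative entropy of the original one. It yields a necessary and sufficient condition for a prescribed diverging bound to hold, to leading order, with probability $1-n^{-r}$ for every $r$. As an application, we find the exact asymptotics of the norm for the signed stochastic block model on regular graphs of sublogarithmic degree and girth at least $30\log\log n$.

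**MSC2020:** 60B20, 05C80, 05C22, 60F10

**Keywords:** signed graphs, matrix concentration, large deviations, stochastic block models

## 1. Introduction

Spectral methods for signed networks rest on the closeness of an observed matrix to its mean. The basic model is the inhomogeneous Erdős–Rényi signed graph $\mathsf G_n(\mathbf P,\mathbf S)$. Independently for each pair $e$ of nodes, an edge appears with probability $p_e$ and is negative with probability $s_e$. Write $A$ for the signed adjacency matrix and $W=A-\bar A$ for its deviation from the mean.

Robertson [1, Theorem 3.1] proved that $\|W\|\le C\sqrt\alpha$ with probability $1-n^{-r}$, provided that $n\max_e|\bar A_e|\le\alpha$, that $\alpha\ge c\log n$, and that every $s_e$ is bounded away from $1/2$. We remove these hypotheses and ask for the best possible right-hand side, including its constant.

For a symmetric matrix $M$ and a symmetric nonnegative matrix $V$, set
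$$\Lambda(M,V)=\inf\Big\{\max_u\Big(\theta_u+\sum_v\frac{V_{uv}}{\theta_v}\Big):\ \theta\in(0,\infty)^n,\ \ \pm M\preceq\operatorname{diag}\theta\Big\}.\tag{1}$$
This is an inhomogeneous form of the expression $\theta+d/\theta$, which locates the outlier caused by a spike $\theta$ in noise of row variance $d$. If $\nu=\mathsf G_n(\mathbf P',\mathbf S')$ is a second model, let $M_\nu$ and $V_\nu$ be the entrywise mean and variance of $W$ under $\nu$. Let $\mathrm{KL}(\nu)$ be the relative entropy of $\nu$ with respect to the original model. Define
$$\Phi(q)=\sup\{\Lambda(M_\nu,V_\nu):\ \mathrm{KL}(\nu)\le q\}.\tag{2}$$

**Theorem 1.1** (Informal statement of Theorem 3.1). *For every model and every $q\ge\log n$, the norm $\|W\|$ exceeds $(1+\varepsilon)\Phi(Cq)+C$ with probability at most $e^{-q}$. It exceeds $(1-\varepsilon)\Phi(q)-C$ with probability at least about $e^{-q}$. Here $C$ depends only on $\varepsilon$.*

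The norm can be produced by the bulk of the spectrum, by nodes with unusually large rows, by small subgraphs with aligned signs, or by all three together. An estimate up to a constant factor can simply add these effects. Formula (2) accounts for their interaction.

We apply the theorem to the signed stochastic block model (SSBM) with edges confined to a given $d$-regular graph.

**Theorem 1.2** (Informal statement of Theorem 4.1). *Suppose that this graph has girth at least $30\log\log n$ and that $d^j\ll\log n\ll d^{j+1}$. Then $\|W\|/\sqrt d$ converges in probability to the norm $\kappa_j$ of an explicit Jacobi matrix. Thus the limit is a step function of $\log\log n/\log d$.*

Theorem 1.1 has two limitations. The additive constant makes it uninformative when the norm stays bounded. Also, the factor $C$ in $\Phi(Cq)$, which cannot be removed (Remark 3.8), leaves a gap at a fixed probability level $e^{-q}$ unless $\Phi$ varies slowly near $q$.

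### 1.1 Related work

The proof in [1] adapts those of Lei and Rinaldo [2] and Feige and Ofek [3]. Stronger results are of two kinds.

The first kind gives sharp constants in restricted regimes. The bound $(2+\varepsilon)\sqrt d+C_\varepsilon\sqrt{\log n}$, with $d$ the largest row variance, follows from [4, 5]; see also [6]. When $d$ exceeds a power of $\log n$, the results of [7, 8] compare $W$ with a free operator. The norm of that operator is given by Lehner's formula [9], of which (1) is a diagonal relaxation. The homogeneous graph with $d\asymp\log n$ is treated in [10, 11]. Mohanty, O'Donnell and Paredes [12] obtain the Ramanujan constant for uniform signings of regular graphs that are bicycle-free at radius $\gg(\log\log n)^2$.

The second kind allows arbitrary profiles and loses constant factors. Latała and Świątkowski [13] conjectured the order of the norm of a weighted Rademacher matrix. Latała [14] proved the conjecture for weights in $\{0,1\}$, and in general up to a triple logarithm. Meller [15] treated further distributions. Dimension-free and two-sided estimates are the subject of the recent preprints [16, 17]. We claim no novelty for conclusions that hold only up to a constant factor. Our contribution is the factor $1+\varepsilon$ for every $(\mathbf P,\mathbf S)$.

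Optimizing over product measures under an entropy constraint is the mean-field approach to large deviations [18]. Exact rate functions for Wigner matrices appear in [19, 20]. Our proof borrows the light and heavy pairs of [3], the encoding of walks behind the BEST theorem, IMS localization, and the usual cumulant expansion of the resolvent. Lemma 3.6 is a variant of the classical representation of self-interacting walks by a random complex potential.

### 1.2 Outline of this article

Section 2 collects notation and the properties of $\Phi$. Section 3 states and proves the main theorem, and Section 4 treats the SSBM. Deferred proofs are in Appendix A.

## 2. Background

### 2.1 Random signed graphs

Throughout, $n\ge2$ and $e=\{u,v\}$ ranges over pairs of distinct nodes. The entries $A_e\in\{-1,0,1\}$ are independent with arbitrary laws $\mu_e$, and the diagonal is zero. Thus $|W_e|\le2$ and $V_e:=\operatorname{Var}A_e\le1$. We write $\|\cdot\|$ for the Euclidean and operator norms, and
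$$\|W\|_L=(\mathbb E\|W\|^L)^{1/L},\qquad \sigma(V)^2=\max_u\sum_vV_{uv}.$$
Inequalities and reciprocals of vectors are coordinatewise.

We use three standard tools.

**(T1)** If a symmetric matrix $X$ has zero diagonal and independent entries above it, each in an interval of length 2, then $\operatorname{Var}\|X\|\le8$. This is the Efron–Stein inequality, applied with a top eigenvector.

**(T2)** Hoffmann-Jørgensen's inequality [21, Proposition 6.7]. Partial sums $S_k$ of independent vectors of norm at most 2 satisfy $\mathbb P(\max_k\|S_k\|>3s+2)\le\mathbb P(\max_k\|S_k\|>s)^2$. With Doob's inequality this gives
$$\mathbb P(\|W\|>5s)\le(\|W\|_L/s)^{2L}\qquad(s\ge1).$$

**(T3)** Talagrand's inequality, in the form of Klein and Rio [22]. Let $Z=\sup_x\sum_ec_e(x)W_e$. If every summand is at most $a$ in modulus and every sum has variance at most $w$, then
$$\mathbb P(|Z-\mathbb EZ|\ge s)\le2\exp\Big(-\frac{s^2}{2w+4a\,\mathbb EZ+3as}\Big).$$

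### 2.2 Tilts and the function $\Phi$

**Definition 2.1.** A *tilt* is a product law $\nu=\bigotimes_e\nu_e$ for the entries of $A$. Its *cost* is $\mathrm{KL}(\nu)=\sum_e\mathrm{KL}(\nu_e\|\mu_e)$. A vector $\theta>0$ is a *certificate for $(M,V)$ at level $t$* if $\pm M\preceq\operatorname{diag}\theta$ and $\theta+V\theta^{-1}\le t$.

A certificate exists at every level $t>\Lambda(M,V)$.

**Lemma 2.2.** *The function $\Lambda$ is nondecreasing in $V$, and:*

1. $\Lambda(M,V)\ge\max(\|M\|,\sigma(V))$;
2. $\Lambda(M+M',V+V')\le\Lambda(M,V)+\|M'\|+2\sigma(V')$;
3. $\Phi(kq)\le k\Phi(q)$ *for* $k\ge1$;
4. $\Phi(q)\le(1+\varepsilon)\Phi(0)+6\sqrt{q/\varepsilon}$ *for* $0<\varepsilon\le1$, *and* $\Phi(0)=\Lambda(0,V)\le2\sigma(V)$.

**Lemma 2.3.** *Suppose that $\Phi(B)\le t$, where $B>0$ and $t\ge1$.*

1. *If $t\|x\|^2\le B$, then $\sum_e\log\mathbb E\cosh(x_ux_vW_e)\le t\|x\|^2$.*
2. *If $\|x\|\le1$, then $\sum_{e:\,|x_ux_v|\le t/B}V_ex_u^2x_v^2\le3t^2/B$.*
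3. *Put $\omega=4e^{-B/(4t^2)}$. There is a graph $G$ of maximum degree at most $5t^2$ such that $V_e\le\omega$ for every $e\notin G$, and $\sum_{v:\,\{u,v\}\notin G}V_{uv}\le5t^2\omega$ for every $u$.*

Both lemmas are proved in Appendix A.1.

## 3. Concentration for signed adjacency matrices

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ such that the following hold for all $n,\mathbf P,\mathbf S$ and $A\sim\mathsf G_n(\mathbf P,\mathbf S)$.*

*(a) For every $q\ge\log n$,*
$$\mathbb P\big(\|A-\bar A\|\ge(1+\varepsilon)\Phi(Cq)+C\big)\le e^{-q}.$$

*(b) For every $q\ge0$,*
$$\mathbb P\big(\|A-\bar A\|\ge(1-\varepsilon)\Phi(q)-C\big)\ge e^{-(1+\varepsilon)q-1}.$$

Under the hypotheses of [1] we have $V_e\le p_e=O(\alpha/n)$. Part (a) and Lemma 2.2(4) then recover the bound $C\sqrt\alpha$. By Lemma 2.2(3), the thresholds in (a) and (b) have the same order whenever $\Phi(q)$ is large. The two parts also give the following criterion at once.

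**Corollary 3.2.** *For any sequence of models and any $t_n\to\infty$, the following are equivalent.*

1. *For all $\varepsilon,r>0$ and all large $n$, $\ \mathbb P(\|A-\bar A\|>(1+\varepsilon)t_n)\le n^{-r}$.*
2. *For all $r>0$, $\ \limsup_n\Phi(r\log n)/t_n\le1$.*

It suffices to prove Theorem 3.1 with a fixed multiple of $\varepsilon$ in place of $\varepsilon$. From now on $\varepsilon\le1/10$.

### 3.1 Resolvents and the lower bound

**Lemma 3.3.** *Let $0<\beta\le1$, and let $t$ be sufficiently large in terms of $\beta$ alone. Let $X$ be as in (T1), with mean $M$, variances $V$, and $\mathbb E\|X\|\le t$.*

1. *We have $\Lambda(M,V)\le(1+2\beta)t$.*
2. *The event $\mathcal G=\{\|X\|\le(1+\beta/2)t\}$ has probability at least $1/2$. If $M=0$ and $\theta$ is a certificate for $(0,V)$ at level $t$, then*
$$\mathbb E\big[((1+\beta)t-X)^{-1}\,\big|\,\mathcal G\big]\preceq\operatorname{diag}\theta^{-1}.$$

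The lemmas of this section are proved in Appendix A.2.

*Proof of Theorem 3.1(b).* Choose a tilt $\nu$ of cost at most $q$ with $\Lambda(M_\nu,V_\nu)\ge\Phi(q)-1$. Lemma 3.3(1), applied to $W$ under $\nu$ with $\beta=\varepsilon/2$, gives $\mathbb E_\nu\|W\|\ge(1-\varepsilon)\Phi(q)-O_\varepsilon(1)$. By (T1), the event $E$ in (b) has $\nu(E)\ge1/(1+\varepsilon)$ if $C$ is large. The entropy inequality $\nu(E)\log(1/\mathbb P(E))\le q+\log2$ finishes the proof. ∎

### 3.2 Counting closed walks

For a closed walk $\gamma$ of length $L$, let $W(\gamma)$ be the product of the entries of $W$ along $\gamma$. We only consider walks with $\mathbb EW(\gamma)\ne0$. These use each of their edges at least twice.

The edges by which $\gamma$ first enters new nodes form a tree $T$ rooted at the starting node. Call a step *surplus* unless it is one of the first two traversals of an edge of $T$. Let $m_e$ be the number of surplus steps on $e$, and put $\rho_v=\frac12\sum_{e\ni v}m_e$. Then $\rho_v$ is at most the number $k_v$ of steps entering $v$, and
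$$\sum_v\rho_v=\sum_em_e=L-2|T|,$$
where $|T|$ is the number of edges of $T$.

**Lemma 3.4.** *There is $\delta_0=\delta_0(\varepsilon)\in(0,1)$ with the following property. Let $t>\Lambda(0,V)$ and let $\Gamma$ be a set of closed walks of length $L$. Let $\tau_e>0$ be numbers depending on the walk only through $(T,\rho)$, and put $\lambda_e=4\sqrt{\rho_u\rho_v}/\tau_e$. If every walk in $\Gamma$ satisfies*
$$\prod_e\Big(\frac{\tau_e}{\delta_0t}\Big)^{m_e}\ \prod_{e\in T}e^{\lambda_e}\ \prod_e\mathbb E\cosh(\lambda_eW_e)\le Q,\tag{3}$$
*then*
$$\sum_{\gamma\in\Gamma}|\mathbb EW(\gamma)|\le\frac{2n}{\varepsilon}\,Q\,\big((1+2\varepsilon)t\big)^L.$$

A first consequence handles small variances, and also moments of order $L\ll\Phi(0)^2$.

**Lemma 3.5.** *There is $C_1=C_1(\varepsilon)$ such that the following holds. Suppose that $V_e\le\omega\le1$ for all $e$, and put $\ell=1+\log(1/\omega)$. Then for every even $L\ge C_1\log n$,*
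$$\|W\|_L\le(1+4\varepsilon)e^{\varepsilon\ell/2}\Lambda(0,V)+C_1\sqrt{L/\ell}.$$

Taking absolute values is too wasteful for walks that return often to the same nodes. The next lemma isolates those walks while keeping their signs.

**Lemma 3.6.** *Let $R=1+\varepsilon$, let $K$ be sufficiently large in terms of $\varepsilon$, and let $w\in\mathbb C$ satisfy $|w|=\sqrt R$. There is a complex random variable $\xi$, equal to $1$ with probability $1-R^{-K/4}$ and of modulus $R$ otherwise, such that*
$$\mathbb E\xi^k=1\quad(0\le k\le K),\qquad \mathbb E\xi^k=w^k\quad(k>K).$$

### 3.3 The upper bound

**Proposition 3.7.** *There is $C=C(\varepsilon)$ with the following property. Let $L\ge C\log n$ be even and let $t_0>\max(C,\Phi(CL))$. If the graph $G=\{e:V_e>0\}$ has maximum degree at most $5t_0^2$, then $\|W\|_L\le(1+5\varepsilon)t_0$.*

The idea is that a larger norm must come from walks with many repeated visits. Such a norm increases when a sparse random set of nodes is given extra weight. This produces a localized vector, from which we extract a tilt contradicting $t_0>\Phi(CL)$.

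*Proof.* Put $t=\|W\|_L$ and suppose that the claim fails. Increasing $t_0$, we may assume that $t=(1+5\varepsilon)t_0$. In particular $t_0\le(1-2\varepsilon)t$.

We choose constants $\delta,\beta,h,b,K_0,C$ in this order, each depending on $\varepsilon$ and the earlier ones. The first two are small and the others large. Taking $C$ large makes $t_0$, $L$ and $L/\log n$ as large as needed. Put
$$B=bL,\qquad K=\sqrt{t_0},\qquad R=1+\varepsilon,\qquad\Delta=5t_0^2.$$
Lemma 2.3 applies with $B$ and $t_0$.

**Step 1: walks with few repeated visits.** Let $j(\gamma)=\sum_vk_v\mathbf 1\{k_v>K\}$ and $\Gamma=\{\gamma:j(\gamma)\le\delta L\}$. We apply Lemma 3.4 with $t_0$ in place of $t$. Call a pair *ordinary* if $\rho_u,\rho_v\le K$. Set $\tau_e=\delta_0t_0$ for ordinary pairs and $\tau_e=t_0$ otherwise. The other pairs carry at most $2\delta L$ surplus steps, so the first product in (3) is at most $\delta_0^{-2\delta L}$.

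Ordinary pairs have $\lambda_e\le4K/(\delta_0t_0)\le1$, so $\log\mathbb E\cosh(\lambda_eW_e)\le V_e\lambda_e^2$. Apply Lemma 2.3(2) to the vector $\sqrt{\rho/L}$, noting that $K/L\le t_0/B$. The contribution of ordinary pairs to the logarithm of the last two products in (3) is then at most
$$\frac{4KL}{\delta_0t_0}+\frac{48L}{b\delta_0^2}.$$

For the other pairs, put $x_v=\delta^{-1/4}\sqrt{\rho_v}$ if $\rho_v>K$, and $x_v=\delta^{1/4}\sqrt{\rho_v}$ otherwise. Then $\lambda_e\le4x_ux_v/t_0$ and $\|x\|^2\le2\sqrt\delta L$. Summing the inequality $2x_ux_v\le x_u^2/\sqrt\Delta+\sqrt\Delta\,x_v^2$ over parents $u$ and children $v$ gives $\sum_Tx_ux_v\le\sqrt\Delta\|x\|^2$. So the tree factors contribute at most $18\sqrt\delta L$. By Lemma 2.3(1), applied to $2x/\sqrt{t_0}$, the cosh factors contribute at most $8\sqrt\delta L$.

Hence (3) holds with $Q=e^{\varepsilon L}$. Since $e^\varepsilon(1+2\varepsilon)<1+4\varepsilon$,
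$$\sum_{\gamma\in\Gamma}|\mathbb EW(\gamma)|\le t^L/2.\tag{4}$$

**Step 2: sparse reweighting increases the norm.** Consider the polynomial
$$P(w)=\sum_\gamma\mathbb EW(\gamma)\,w^{j(\gamma)}.$$
For $|w|=\sqrt R$, let $\Xi$ be a diagonal matrix of independent copies of the variable in Lemma 3.6, independent of $W$. Expanding the trace gives $P(w)=\mathbb E\operatorname{tr}(\Xi W)^L$.

The matrix $D=|\Xi|$ has entries $R$ on a random set $H$ and entries $1$ elsewhere. Each node belongs to $H$ independently with probability $R^{-K/4}$, whatever the value of $w$. Put $W_*=D^{1/2}WD^{1/2}$. Then $\Xi W$ is similar to a unitary matrix times $W_*$, so $|P(w)|\le n\|W_*\|_L^L$.

By Cauchy's estimate, the coefficient of $w^j$ has modulus at most $n\|W_*\|_L^LR^{-j/2}$. Since $P(1)\ge t^L$, inequality (4) gives
$$t^L/2\le n(L+1)\|W_*\|_L^LR^{-\delta L/2}.$$
Choose $\beta$ with $1+7\beta\le R^{\delta/2}$. Then $\|W_*\|_L^L\ge4((1+5\beta)t)^L$.

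Let $t'=\max(t,\|W\|)$ and
$$\mathcal E=\{\|W\|\le100t,\ \ \|W_*\|\ge(1+5\beta)t'\}.$$
Integrating (T2) gives $\mathbb E[\|W\|^L;\|W\|>100t]\le2(t/4)^L$. As $\|W_*\|\le1.1\|W\|$,
$$\|W_*\|_L^L\le2((1+5\beta)t)^L+2(t/2)^L+(110t)^L\,\mathbb P(\mathcal E).$$
Therefore $\mathbb P(\mathcal E)\ge110^{-L}\ge e^{-5L}$.

**Step 3: localization.** Link two nodes if their distance in $G$ is at most $2h$, and call the linked components of $H$ *clusters*. There are at most $n(e\Delta^{2h+1})^s$ sets of size $s$ that are connected by links. Put $N=Lt_0^{-1/3}$. At most $e^L$ of these sets have size at most $N$. Since $e\Delta^{2h+1}\le R^{K/8}$, the probability of a cluster larger than $N$ is at most $nR^{-KN/8}\le e^{-6L}$. So with probability at least $e^{-6L}$, the event $\mathcal E$ holds and all clusters have size at most $N$. We work on this event.

Let $\varphi_v=\frac\pi2\min(1,\operatorname{dist}(v,H)/h)$ and $\chi_0=\operatorname{diag}(\sin\varphi)$. For the $i$th cluster, let $\chi_i$ be $\operatorname{diag}(\cos\varphi)$ restricted to the nodes within distance $h$ of that cluster. These neighborhoods are disjoint, so $\sum_i\chi_i^2=I$.

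The matrix $W-\sum_i\chi_iW\chi_i$ has entries $W_{uv}(1-\cos(\varphi_u-\varphi_v))$. It therefore equals $(1-\cos\frac\pi{2h})(W-W')$, where $W'$ is the block-diagonal part of $W$ with respect to the level sets of $\varphi$. Its norm is at most $3\|W\|/h^2$.

On $\mathcal E$ there are a sign and a vector $x\ne0$ with $\pm x^TWx\ge(1+5\beta)t'x^TD^{-1}x$. Take $6/h^2\le\beta$. Then some nonzero piece $\chi_ix$ satisfies the same inequality with $4\beta$ in place of $5\beta$. This piece is not $\chi_0x$, because that vector vanishes on $H$ and $t'\ge\|W\|$. We thus obtain a cluster $H_0$ and a unit vector $x$, supported in the $h$-neighborhood $U$ of $H_0$, such that
$$\pm x^TWx+2\varepsilon t\|x_{H_0}\|^2\ge(1+4\beta)t.$$

Now take all coordinates in $H_0$ and all coordinates with $Lx_v^2\ge1$, and round them toward zero to multiples of $\beta/(500\sqrt L)$. At most $2L$ coordinates change, so $x$ moves by at most $\beta/250$. The new vector has norm at most 1 and satisfies
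$$\pm x^TWx+2\varepsilon t\|x_{H_0}\|^2\ge(1+3\beta)t.\tag{5}$$

**Step 4: fixing the large coordinates.** Put $\kappa_v=Lx_v^2$. Call an edge of $G$ *heavy* if $|x_ux_v|>t_0/B$, that is, if $\kappa_u\kappa_v>t_0^2/b^2$. Define
$$I_0=\{v:\kappa_v\ge t_0/b\},\qquad J=H_0\cup I_0\cup\{v:\kappa_v\ge K_0\text{ and $v$ lies on a heavy edge}\}.$$
Then $|J|\le2L/K_0$. Write $x=y+x'$ with $y=x_J$.

Let $F$ consist of the edges of $G$ that join $J^c$ to a node $u$ with $\kappa_u\ge t_0^2/(b^2K_0)$. Such nodes lie in $I_0$, so $F$ is determined by $(J,y)$. Moreover $|F|\le5b^2K_0L$, and
$$\text{every heavy edge lies inside $J$ or belongs to $F$.}\tag{6}$$

We count the possible pairs $(J,y)$. A given set of at most $2L/K_0$ coordinates carries at most
$$e^L\Big(\sum_{i\in\mathbb Z}e^{-(\beta i/500)^2}\Big)^{2L/K_0}\le e^{2L}$$
grid vectors of norm at most 1. There are at most $e^L$ choices of $H_0$. Since $|U|\le L\Delta^{h+1}$ and $|I_0|\le bL/t_0$, there are at most $e^L$ choices of $I_0$. Next fix the values of $y$ on $H_0\cup I_0$.

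A remaining node $v\in J$ with $k\le\kappa_v<2k$ has a neighbor $u\in I_0$ with $\kappa_u>t_0^2/(2b^2k)$. This leaves at most $10b^2kL$ candidates, of which at most $L/k$ are chosen. So the remaining nodes can be selected in at most
$$\prod_{k=K_0,\,2K_0,\,4K_0,\dots}(10eb^2k^2)^{L/k}\le e^L$$
ways. Including their values and the sign in (5), there are at most $e^{8L}$ possibilities in all.

Negating $A$ does not change $\Phi$, so we may suppose that the most likely possibility has sign $+$. Fix its $J$, $y$ and $F$. Let $\mathcal C$ be the set of vectors $x$ with $\|x\|\le1$ and $x_J=y$ that satisfy (6). Put $z=(1+\beta)t$. By (5) and the inequality $z-2\varepsilon t\ge t_0$, the event
$$\sup_{x\in\mathcal C}\big(x^TWx-z\|x'\|^2\big)\ge t_0\|y\|^2+2\beta t\tag{7}$$
has probability at least $e^{-14L}$.

The entries on $F$ have at most $3^{|F|}$ configurations. Hence some configuration has probability at least $3^{-|F|}e^{-15L}$ and gives (7) conditional probability at least $e^{-15L}$. We condition on it for the rest of the proof. This conditioning is a tilt of cost at most $CL$. So the now deterministic restriction $W_F$ of $W$ to $F$ has norm at most $t_0$.

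**Step 5: constructing the tilt.** The left side of (7) equals $y^TWy+Y$, where $Y=\sup_{x\in\mathcal C}(\phi(x)+S_x)$ and
$$\phi(x)=x^TW_Fx-z\|x'\|^2,\qquad S_x=2\sum_{e\in G\setminus F,\ e\not\subset J}x_ux_vW_e.$$
By (6) and Lemma 2.3(2), the summands of $S_x$ are at most $4t_0/B$ in modulus, and $\operatorname{Var}S_x\le12t_0^2/B$. Jensen's inequality gives $\mathbb E\sup_{\mathcal C}S_x\le t$.

Since $|\phi|\le3t$, we can split $\mathcal C$ into at most $25/\beta$ classes, on each of which $\phi$ varies by at most $\beta t/4$. Apply (T3) to $\sup S_x$ on each class. We obtain a number $Y_0$ with
$$\mathbb P(|Y-Y_0|>\beta t/2)\le\frac{50}{\beta}e^{-c\beta^2bL}\le e^{-16L},\tag{8}$$
where $c>0$ is an absolute constant.

Consequently the event $y^TWy+Y_0\ge t_0\|y\|^2+\frac32\beta t$ has probability at least $e^{-16L}$. It involves only pairs inside $J$. Let $\nu$ be the product of the marginal laws of the entries, given this event and the configuration on $F$. Relative entropy with respect to a product measure is superadditive, so
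$$\mathrm{KL}(\nu)\le31L+|F|\log3\le CL.$$
Taking expectations in the event gives
$$y^TM_\nu y+Y_0\ge t_0\|y\|^2+\tfrac32\beta t.\tag{9}$$

**Step 6: the contradiction.** Since $\Phi(CL)<t_0$, there is a certificate $\theta$ for $(M_\nu,V_\nu)$ at level $t_0$. Let $f=(Wy)_{J^c}$. On pairs not contained in $J$, the tilt $\nu$ agrees with our conditional law. Hence
$$\bar m:=\sum_{v\notin J}\frac{\mathbb Ef_v^2}{\theta_v}=\sum_{v\notin J}\frac{(M_\nu y)_v^2+\sum_u(V_\nu)_{uv}y_u^2}{\theta_v}.$$
Test $M_\nu\preceq\operatorname{diag}\theta$ on the vector that equals $y$ on $J$ and $(M_\nu y)_v/\theta_v$ off $J$. This gives
$$y^TM_\nu y+\sum_{v\notin J}\frac{(M_\nu y)_v^2}{\theta_v}\le\sum_u\theta_uy_u^2.$$
Together with $\theta+V_\nu\theta^{-1}\le t_0$, we get
$$y^TM_\nu y+\bar m\le t_0\|y\|^2.\tag{10}$$
In particular $\bar m\le2t$.

Let $X$ be the principal submatrix of $W$ on $J^c$. It is centered, is independent of $f$, and satisfies $\mathbb E\|X\|\le t$. The restriction of $\theta$ to $J^c$ is a certificate as required in Lemma 3.3(2). On the event $\mathcal G$ of that lemma,
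$$Y\le\sup_{x'}\big(2f^Tx'-x'^T(z-X)x'\big)=f^T(z-X)^{-1}f.$$
The right side is nonnegative, and its conditional mean given $\mathcal G$ is at most $\bar m$. By Markov's inequality, $Y\le\bar m+\beta t/2$ with probability at least $\beta/10$. Then (8) forces $Y_0\le\bar m+\beta t$, which contradicts (9) and (10). ∎

*Proof of Theorem 3.1(a).* Let $L$ be the least even integer above $C_2q$. Put $B=C_3L$ and $t_0=\Phi(B)+C_3$, where $C_2$ and $C_3$ are large in terms of $\varepsilon$. We show that
$$\|W\|_L\le(1+6\varepsilon)t_0.\tag{11}$$
If $C_1\sqrt L\le\varepsilon t_0$, this follows from Lemma 3.5 with $\omega=1$.

Otherwise $B/t_0^2\ge C_3\varepsilon^2/C_1^2$, which is as large as we wish. Take $G$ and $\omega$ from Lemma 2.3(3), and split $W=W_G+W_{G^c}$. Deleting the pairs outside $G$ does not increase $\Phi$: a tilt on $G$ extends by $\mu_e$ at no cost, and $\Lambda$ is monotone in $V$. So Proposition 3.7 gives $\|W_G\|_L\le(1+5\varepsilon)t_0$.

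The variance matrix $V'$ of $W_{G^c}$ satisfies $\Lambda(0,V')\le5t_0\sqrt\omega$. Also $1+\log(1/\omega)\ge B/(8t_0^2)$. By Lemma 3.5,
$$\|W_{G^c}\|_L\le8\omega^{1/4}t_0+C_1t_0\sqrt{8/C_3}\le\varepsilon t_0.$$
This proves (11). Finally,
$$\mathbb P\big(\|W\|\ge(1+\varepsilon)(1+6\varepsilon)t_0\big)\le(1+\varepsilon)^{-L}\le e^{-q}.\qquad∎$$

**Remark 3.8.** The factor $C$ in $\Phi(Cq)$ must grow as $\varepsilon\to0$. For uniform signs on the complete graph, Pinsker's inequality gives $\|M_\nu\|\le2\sqrt q$. Taking $\theta\equiv\sqrt n$ shows that $\Phi(n/4)\le2\sqrt n$. On the other hand, by [19], $\|W\|$ exceeds $(2+\varepsilon)\sqrt n$ with probability $e^{-(c(\varepsilon)+o(1))n}$, where $c(\varepsilon)\to0$.

## 4. Application: the SSBM on a sparse host graph

Let $G$ be a $d$-regular graph on $n$ nodes, divided arbitrarily into two communities. Edges within a community are positive, and edges between communities are negative. Keep each edge with probability $p$ and flip its sign with probability $s$, all independently. Here $p\in(0,1]$ and $s\in(0,1/2]$ are fixed. On the edges of $G$, the variance and the largest modulus of $W_e$ are
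$$\sigma^2=p-p^2(1-2s)^2,\qquad m=1+p(1-2s).$$

Let $\mathcal J_j$ be the Jacobi matrix on $\ell^2(\{0,1,2,\dots\})$ with zero diagonal, whose first $j$ off-diagonal entries equal $m$ and whose remaining ones equal $\sigma$. Put $\kappa_j=\|\mathcal J_j\|$ and $\kappa_\infty=\lim_j\kappa_j=2m$. For example, if $p=1$ and $s\le1/3$, then
$$\kappa_1=\frac{2(1-s)^{3/2}}{\sqrt{1-2s}}.$$

**Theorem 4.1.** *Suppose that $d\to\infty$ and that $G$ has girth at least $30\log\log n$. If $d^j\ll\log n\ll d^{j+1}$ for a fixed integer $j\ge1$, then*
$$\|A-\bar A\|/\sqrt d\to\kappa_j\quad\text{in probability.}$$
*If $d^j\ll\log n$ for every $j$, the limit is $\kappa_\infty$. In both cases the upper bound holds with probability at least $1-n^{-r}$ for every fixed $r$.*

The proof is in Appendix A.3.

**Remark 4.2.** When $p=1$, the normalized signed Laplacian is $\mathcal L=I-A/d$. Hence $\|\mathcal L-\bar{\mathcal L}\|=(\kappa_j+o(1))/\sqrt d$, and $\lambda_1(\mathcal L)$ lies within this distance of $2s$. Suppose also that the normalized spectral gap of $G$ is bounded below and that $s<1/2$. By the Davis–Kahan theorem, the signs of the first eigenvector of $\mathcal L$ then misclassify a fraction $O(1/d)$ of the nodes.

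## Appendix A. Missing proofs

### A.1 Proofs from Section 2

*Proof of Lemma 2.2.* Monotonicity is clear.

(1) A certificate at level $t$ has $\theta\le t$. Hence $\|M\|\le t$ and $\sum_vV_{uv}\le t^2$.

(2) Add $\|M'\|+\sigma(V')$ to each coordinate of $\theta$.

(3) Replace $\nu_e$ by $(1-1/k)\mu_e+\nu_e/k$. The cost is divided by at least $k$, the mean becomes $M_\nu/k$, and the variances are at least $V_\nu/k^2$. Now use $\Lambda(M/k,V/k^2)=\Lambda(M,V)/k$.

(4) Write $\mathrm{KL}_e=\mathrm{KL}(\nu_e\|\mu_e)$. Pinsker's inequality gives $(M_\nu)_e^2\le2\,\mathrm{KL}_e$, so $\|M_\nu\|\le2\sqrt q$. The entropy inequality for the function $\varepsilon W_e^2/4$ gives
$$\mathbb E_\nu W_e^2\le\frac4\varepsilon\mathrm{KL}_e+\frac{e^\varepsilon-1}{\varepsilon}V_e\le\frac4\varepsilon\mathrm{KL}_e+(1+\varepsilon)V_e.$$
Both claims now follow from (2). ∎

*Proof of Lemma 2.3.* (1) Let $\psi(s)=\log\mathbb E\exp(s\sum_ex_ux_vW_e)\ge0$, and let $\nu_s$ be the corresponding exponential tilt. Then
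$$\psi'(s)=\tfrac12x^TM_{\nu_s}x,\qquad\mathrm{KL}(\nu_s)=s\psi'(s)-\psi(s).$$
If $|s|\le1$ and $\mathrm{KL}(\nu_s)\le B$, it follows that $|\psi'(s)|\le t\|x\|^2/2$, and so $\mathrm{KL}(\nu_s)\le B/2$. By continuity these bounds hold throughout $[-1,1]$. Thus $\psi(1)+\psi(-1)\le t\|x\|^2$. Finally, $\mathbb E\cosh Z\le\mathbb Ee^Z\,\mathbb Ee^{-Z}$ for centered $Z$, since both factors are at least 1.

(2) Apply (1) to $\sqrt{B/t}\,x$. For $|\lambda|\le1$, use $\log\mathbb E\cosh(\lambda W_e)\ge\log(1+V_e\lambda^2/2)\ge V_e\lambda^2/3$.

(3) Fix a most likely value of $A_e$, and let $\pi_e\le2/3$ be the total probability of the other values. Then $V_e\le4\pi_e$. Rescale the probabilities of those other values so that their total is $\pi_e'=\min(4\pi_e/\omega,2/3)\ge\pi_e$. The new law has variance at least $\pi_e'(1-\pi_e')\ge\pi_e'/3$. Its cost is at most $\pi_e'\log(4/\omega)=\pi_e'B/(4t^2)$.

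Suppose that $\sum_v\pi'_{uv}>3t^2$ for some $u$. Make this change on a set of pairs at $u$ for which the sum lies in $(3t^2,4t^2]$. The resulting tilt has cost at most $B$ and $\sigma(V_\nu)>t$, contradicting Lemma 2.2(1). So all these sums are at most $3t^2$.

Let $G=\{e:4\pi_e>\omega\}$. On $G$ we have $\pi_e'=2/3$. Off $G$ we have $V_e\le\omega$ and $\pi_e'\ge2V_e/(3\omega)$. The claims follow. ∎

### A.2 Proofs from Section 3

*Proof of Lemma 3.3.* Implied constants may depend on $\beta$. We have $\|M\|\le t$. By (T1), $\sigma(V)^2\le\mathbb E\|X\|^2\le2t^2$ and $\mathbb P(\mathcal G^c)=O(t^{-2})$.

For a matrix $Z$, let $\mathcal V(Z)$ be the diagonal matrix with entries $\sum_vV_{uv}Z_{vv}$. For $(1+\beta)t\le z\le3t$, put $Z=Z(z)=\mathbb E[(z-X)^{-1}\mid\mathcal G]$. We claim that
$$\|Z^{-1}-(z-M-\mathcal V(Z))\|=O(t^{4/5}).\tag{12}$$

Let $\eta=t^{4/5}$, $G=(z+i\eta-X)^{-1}$ and $Y=X-M$. Then
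$$(z+i\eta-M)\,\mathbb EG-I=\mathbb E\,YG.$$
Fix unit vectors $a,b$ and put $g=Gb$, so that $\|g\|\le1/\eta$. A superscript $e$ means that $Y_e$ has been set to zero.

By the resolvent identity, this operation changes entries of $G$ by $O(\eta^{-2})$. It changes $g_u$ and $g_v$ by $O((|g_u|+|g_v|)/\eta)$. Moreover $g_v=g_v^e+Y_e(G^e_{vv}g_u+G^e_{vu}g_v)$. Since $Y_e$ is centered and independent of $G^e$,
$$\mathbb E\,Y_eg_v=V_e\,\mathbb E[G_{vv}g_u+G_{vu}g_v]+O\big(V_e\eta^{-2}\,\mathbb E(|g_u|+|g_v|)\big).$$
Multiply by $\bar a_u$ and sum over $u$ and $v$. The error terms total $O(t^2/\eta^3)$. The symmetric matrix $(V_{uv}|G_{uv}|)$ has row sums $O(t/\eta)$ by Cauchy–Schwarz, so the terms containing $G_{vu}$ total $O(t/\eta^2)$. The remaining terms equal $a^*\mathbb E[\mathcal V(G)G]b$.

The resolvent identity and the Efron–Stein inequality also give, for each node $w$,
$$\operatorname{Var}G_{ww}\le\sum_e\mathbb E|G_{ww}-G_{ww}^e|^2\lesssim\sum_{u,v}V_{uv}\,\mathbb E\big[|G_{wu}|^2|G_{wv}|^2+\eta^{-2}|G_{wu}|^4\big]\lesssim\frac{t^2}{\eta^6}.$$
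So each entry of $\mathcal V(G)$ has standard deviation $O(t^3/\eta^3)$. By Cauchy–Schwarz, replacing $\mathcal V(G)$ by $\mathcal V(\mathbb EG)$ costs $O(t^3/\eta^4)$. Altogether,
$$\|(z+i\eta-M-\mathcal V(\mathbb EG))\,\mathbb EG-I\|=O(t^{-1/5}).$$
Splitting according to $\mathcal G$ shows that $\|\mathbb EG-Z\|=O(t^{-6/5})$. Also $\|Z\|=O(1/t)$ and $\|Z^{-1}\|\le5t$. This proves (12).

For (1), take $z=(1+\beta)t$, $\zeta_u=Z_{uu}$ and $\theta^+=(1+2\beta)t-V\zeta$. By (12), $\operatorname{diag}\theta^+-M\succeq Z^{-1}\succ0$. On the diagonal this gives $\theta_u^+\ge(Z^{-1})_{uu}\ge1/\zeta_u$. Hence $\theta^++V(\theta^+)^{-1}\le(1+2\beta)t$. Construct $\theta^-$ from $-X$ in the same way. The coordinatewise maximum of $\theta^+$ and $\theta^-$ is the required certificate.

For (2), let $\zeta(z)$ be the diagonal of $Z(z)$. Whenever $\zeta(z)\le\theta^{-1}$, estimate (12) yields $Z(z)^{-1}\succeq\operatorname{diag}\theta+\beta t/2$. In particular the inequality $\zeta(z)\le\theta^{-1}$ is then strict in every coordinate. It holds at $z=3t$, because $\|Z(3t)\|<1/t$ and $\theta\le t$. By continuity it holds down to $z=(1+\beta)t$, and so does the matrix inequality. ∎

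*Proof of Lemma 3.4.* We decorate the tree $T$ as follows. For a non-root node $v$, set $b_v=1$ if the second traversal of its parent edge enters $v$, and $b_v=0$ otherwise. The root has label $0$. Let $a_v$ and $c_v$ count the children of $v$ with labels $0$ and $1$ respectively. Let $r_v$ count the surplus steps entering $v$.

Entrances and exits balance at each node, so $r_v+2b_v-2c_v$ surplus steps leave $v$. Thus $\rho_v=r_v+b_v-c_v$ is determined by the decorated tree $(T,b,r)$. Also $\sum_vr_v=\sum_v\rho_v=L-2|T|$.

At each node, list in order the nodes from which it is entered, omitting the first entrance if the node is not the root. Together with $T$, these lists determine the walk, which can be read backward from its end. Fix the decorated tree and the numbers $m_{u\to v}$ of directed surplus steps. There are then at most
$$\frac{\prod_v(a_v+b_v+r_v)!}{\prod_{u,v}m_{u\to v}!}$$
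walks. Each has weight at most $\prod_{e\in T}V_e\prod_ew_e(m_e)$, where $w_e(m)=2^m$ on $T$ and $w_e(m)=|\mathbb EW_e^m|$ off $T$.

We use three elementary facts:
$$r_v!\le2^{r_v}c_v!\,\rho_v^{\rho_v},\qquad\prod_v\rho_v^{\rho_v}=\prod_e(\rho_u\rho_v)^{m_e/2},\qquad\sum_{i+j=m}\frac1{i!\,j!}=\frac{2^m}{m!}.$$
They show that the walks of $\Gamma$ with a given decorated tree have total weight at most
$$\prod_{e\in T}V_e\ \prod_v\frac{(a_v+b_v+r_v)!}{r_v!}2^{r_v}c_v!\ \ \sum_m\prod_e\tau_e^{m_e}\frac{(\lambda_e/2)^{m_e}}{m_e!}w_e(m_e).$$
Here $m$ ranges over the surplus vectors of these walks.

On $T$, the series $\sum_k(\lambda/2)^kw_e(k)/k!$ equals $e^\lambda$. Off $T$ it is at most $\mathbb E\cosh(\lambda W_e)$, because $\mathbb EW_e=0$ and $e^s-s\le\cosh2s$. By (3), the sum over $m$ is therefore at most $Q(\delta_0t)^{L-2|T|}$.

Put $z=1+2\varepsilon$. Since $\sum_v(1+a_v+b_v+r_v)=L+1$, the total weight is at most $Qt^Lz^{L+1}$ times
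$$\prod_{e\in T}\frac{V_e}{t^2}\ \prod_v\frac{(a_v+b_v+r_v)!}{r_v!}\,c_v!\,2^{r_v}\,\delta_0^{(r_v+\rho_v)/2}\,z^{-(1+a_v+b_v+r_v)}.\tag{13}$$

It remains to sum (13). Choose $\vartheta>0$ with $\vartheta+t^{-2}V\vartheta^{-1}\le1$. Let $F_v^b(k)$ be the sum of (13) over decorated trees of depth less than $k$, with root $v$, root label $b\in\{0,1\}$, and all $\rho_u\ge0$. We prove by induction on $k$ that
$$F_v^0(k)+F_v^1(k)\le\frac1{\vartheta_v+\varepsilon}.$$
The case $k=0$ is trivial. For the inductive step, put $\alpha_b=t^{-2}\sum_uV_{vu}F_u^b(k)$ and $g=1/(z-\alpha_0)$. Then $\alpha_0+\alpha_1\le1-\vartheta_v$ and $g\le1/(2\varepsilon)$.

Dropping the requirement that subtrees be disjoint, the children of the root contribute at most $\alpha_0^a\alpha_1^c/(a!\,c!)$. Summing over $a$ by the negative binomial series gives
$$F_v^b(k+1)\le\sum_{r\ge0}\sum_{c=0}^{b+r}\frac{(b+r)!}{r!}\,2^r\,\delta_0^{(2r+b-c)/2}\,g^{1+b+r}\alpha_1^c.$$
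The only terms without a positive power of $\delta_0$ are $g$, for $b=0$, and $g^2\alpha_1$, for $b=1$. Their sum is at most
$$\frac1{z-\alpha_0-\alpha_1}\le\frac1{\vartheta_v+2\varepsilon}\le\frac1{\vartheta_v+\varepsilon}-\frac\varepsilon2.$$
All other terms total at most
$$\frac{\sqrt{\delta_0}}{4\varepsilon^2}+2\sum_{r\ge1}(r+1)(r+2)\frac{(2\sqrt{\delta_0})^r}{(2\varepsilon)^{r+2}},$$
which is below $\varepsilon/2$ for small $\delta_0$. This closes the induction. Summing over the root and using $z\le2$ proves the lemma. ∎

*Proof of Lemma 3.5.* For every $\lambda\ge0$ we have
$$\log\mathbb E\cosh(\lambda W_e)\le8\lambda^2/\ell.$$
Indeed, the left side is at most $2\lambda$, which suffices when $\lambda\ge\ell/4$. It is also at most $\omega\lambda^2e^{2\lambda}/2$, which suffices when $\lambda\le\ell/4$. On tree edges we use $\lambda\le\varepsilon\ell+\lambda^2/(4\varepsilon\ell)$.

Apply Lemma 3.4 to all walks, with
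$$t=\Lambda(0,V)+C'e^{-\varepsilon\ell/2}\sqrt{L/\ell},\qquad\tau_e=\delta_0te^{\varepsilon\ell/2}.$$
Then $\sum_e\lambda_e^2\le8L\ell/(\delta_0C')^2$. Since $|T|+\frac12\sum_em_e=L/2$, condition (3) holds with $Q=e^{\varepsilon\ell L/2+\varepsilon L}$ once $C'$ is large. Take $L$th roots in $\|W\|_L^L\le\mathbb E\operatorname{tr}W^L$, using $e^\varepsilon(1+2\varepsilon)<1+4\varepsilon$. ∎

*Proof of Lemma 3.6.* Put $\eta=R^{-K/4}$ and
$$c_k=R^{-k}\Big(1+\mathbf 1_{k>K}\frac{w^k-1}{\eta}\Big),\qquad f(\varphi)=1+2\operatorname{Re}\sum_{k\ge1}c_ke^{-ik\varphi}.$$
The Poisson kernel at radius $1/R$ is at least $(R-1)/(R+1)$. The function $f$ differs from it by at most $4\eta^{-1}\sum_{k>K}R^{-k/2}=O_\varepsilon(R^{-K/4})$. So for large $K$, $f$ is a probability density with respect to $d\varphi/2\pi$.

With probability $1-\eta$, let $\xi=1$. Otherwise let $\xi=Re^{i\varphi}$, where $\varphi$ has density $f$. For $k\ge1$ we get $\mathbb E\xi^k=1-\eta+\eta R^kc_k$, as required. ∎

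### A.3 Proofs from Section 4

*Proof of Theorem 4.1.* Note that $d\le\log n$ for large $n$.

**Small subgraphs.** We first show that every subgraph of $G$ with at most $N=(\log n)^4$ edges is the union of a forest and a matching.

Suppose that such a subgraph has minimum degree at least 2, and that no edge joins two nodes of degree 2. Then at least $2^k$ nonbacktracking walks of length $2k$ start at each node. For $k=\lfloor\log_2N\rfloor+1$, two of them end at the same node. This gives a cycle of length at most $4k<30\log\log n$, which is impossible.

So we can repeatedly delete either a pendant edge or an edge whose ends both have degree 2. The edges of the first kind form a forest, and those of the second kind form a matching. In particular, such a subgraph has adjacency norm at most $2\sqrt d+1$, and every set $U$ of $O(\log n)$ nodes spans at most $2|U|$ edges.

**Upper bound.** By Corollary 3.2, it suffices to bound $\Lambda(M_\nu,V_\nu)$ for tilts of cost $O(\log n)$. Let $\tau_e$ be the total variation distance between $\nu_e$ and $\mu_e$. Then
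$$\sum_e\tau_e^2=O(\log n),\qquad|(M_\nu)_e|\le2\tau_e,\qquad(V_\nu)_e+(M_\nu)_e^2\le\min(m^2,\sigma^2+4\tau_e).$$
Fix a small $\delta>0$ and let $F=\{e:\tau_e>\delta\}$, so that $|F|=O(\log n)$.

For each $\lambda=2^{-i}\delta\ge1/d$, at most $N$ edges have $\tau_e\in(\lambda/2,\lambda]$. The restriction of $M_\nu$ to these edges has norm $O(\lambda\sqrt d)$. Edges with $\tau_e\le1/d$ contribute at most 2. Hence the part of $M_\nu$ outside $F$ has norm $O(\delta\sqrt d+1)$. Up to a further error $O(1)$, what remains is the restriction $M'$ of $M_\nu$ to a forest in $F$.

Root this forest and write
$$2|M'_{uv}x_ux_v|\le\theta_vx_v^2+(M'_{uv})^2x_u^2/\theta_v$$
for each child $v$ of $u$. This shows that a certificate $\theta$ for $(0,V_\nu+M'\circ M')$ becomes a certificate for $(M',V_\nu)$ at the same level when we add $\sum_{v\text{ child of }u}(M'_{uv})^2/\theta_v$ to $\theta_u$. Here $\circ$ is the entrywise product. By Lemma 2.2(2),
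$$\Lambda(M_\nu,V_\nu)\le\Lambda(0,S)+O(\sqrt{\delta d}+1),$$
where $S_e=m^2$ on $F$, $S_e=\sigma^2$ on $G\setminus F$, and $S_e=0$ elsewhere. Since $\Lambda(0,S)\le2m\sqrt d$, the upper bound $\kappa_\infty$ follows.

For finite $j$, start from the $O(\log n/d)$ nodes that meet more than $\delta d$ edges of $F$. Repeatedly add any node with more than $\delta d$ neighbors in the current set. By the edge bound above, the process stops before the set doubles. Call the result $R_1$.

Let $R_{i+1}$ consist of the nodes with more than $\delta d$ neighbors in $R_i$. These sets are nested, and the edge bound gives $\delta d\,|R_{i+1}|\le4|R_i|$. Thus $|R_{j+1}|=O(\log n/d^{j+1})$, so $R_{j+1}$ is empty. Let $i(u)$ be the largest $i$ with $u\in R_i$, or $0$ if there is none.

Fix $\lambda>\kappa_j$, and put $\vartheta_i=1/((\lambda-\mathcal J_i)^{-1})_{00}$ for $0\le i\le j$. The Schur complement formula gives
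$$\vartheta_0+\frac{\sigma^2}{\vartheta_0}=\lambda,\qquad\vartheta_i+\frac{m^2}{\vartheta_{i-1}}=\lambda,\qquad\vartheta_0\ge\dots\ge\vartheta_j>0.$$
Take $\theta_u=\vartheta_{i(u)}\sqrt d$. If $i(u)=0$, all but $2\delta d$ edges at $u$ lie outside $F$ and lead to nodes with $i(v)=0$. If $i(u)\ge1$, all but $\delta d$ neighbors of $u$ have $i(v)<i(u)$. Hence $\theta+S\theta^{-1}\le(\lambda+O_\lambda(\delta))\sqrt d$. Let $n\to\infty$, then $\delta\to0$, and then $\lambda\downarrow\kappa_j$.

**Lower bound.** Fix $h>j$. The graph contains $n^{1-o(1)}$ disjoint balls of radius $h$, and each is a tree. In a given ball, all edges of the first $j$ levels are kept and flipped with probability at least $(ps)^{2d^j}=n^{-o(1)}$. Condition on this event.

For a node $u$ at depth $i$, let $f_i(u)$ be the product of the entries $W_e$ along the path from the center to $u$. Set $f_i=0$ at all other nodes. The vectors $f_i$ are orthogonal, and $f_{i+1}^TWf_i=\|f_{i+1}\|^2$. So the compression of $W$ to their span is the Jacobi matrix with off-diagonal entries $\|f_{i+1}\|/\|f_i\|$.

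For $i<j$, these entries are $(m+o(1))\sqrt d$. For $i\ge j$, given the earlier levels, the squared entry is a convex combination of independent sums of $d-1$ copies of $W_e^2$. By Chebyshev's inequality it is $(\sigma^2+o(1))d$ with probability $1-o(1)$.

The balls are independent. With probability tending to one, some ball therefore yields a compression whose norm is $(1+o(1))\sqrt d$ times that of the leading $(h+1)\times(h+1)$ block of $\mathcal J_j$. Let $h\to\infty$. In the case $\kappa_\infty$, the argument applies to every $j$. ∎
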